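# Sharp Smoothness Thresholds for the Efficient Evaluation of Natural Stochastic Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately tilting policies and modified treatment policies can be evaluated from offline data in a finite-horizon Markov decision process with $d$-dimensional states. Suppose that the behavior policy and the $q$-functions are $\beta$-Hölder and that the marginal density ratios are $\gamma$-Hölder. Off two boundary lines, we find the exact local asymptotic minimax risk at every regular law. If $\beta>d/4$ and $\beta+\gamma>d/2$, it equals the Markov efficiency bound; earlier guarantees needed $\beta>d/2$. If $\beta>d/4$ and $\beta+\gamma<d/2$, it equals the *non-Markov* efficiency bound, which can be exponential in the horizon, although the process is known to be Markov. If $\beta<d/4$, the $\sqrt n$ rate is unattainable. We also correct the previously stated Markov bound for modified treatment policies and show that tilting policies admit full double robustness.

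## 1 Introduction

Off-policy evaluation (OPE) estimates the value of a decision policy from trajectories generated by a different behavior policy. In observational studies the policy of interest is often a *natural stochastic policy*, that is, a known transformation of the unknown behavior policy. Kallus and Uehara (2020b), henceforth KU, developed efficiency theory for such policies in time-varying Markov decision processes (TMDPs). With bounded marginal density ratios, their bound is polynomial in the horizon. The bound for non-Markov decision processes (NMDPs) is typically exponential, a phenomenon called the curse of horizon.

Their estimators require products of nuisance errors to be $o_p(n^{-1/2})$. Let the behavior policy and $q$-functions have smoothness $\beta$, and let the marginal density ratios have smoothness $\gamma$. Even if every nuisance is estimated at its minimax rate, the product conditions require $\beta>d/2$ and $\beta\gamma>d^2/4$. This leaves open how much smoothness efficiency really needs, and what the best accuracy is when there is less.

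Our main result, Theorem 4, answers both questions (Table 1). The Markov bound is attainable on a much larger region, which includes every $\gamma>0$ once $\beta\ge d/2$. Next to this region lies a second one, where the $\sqrt n$ rate survives but the Markov property gives no first-order improvement in accuracy.

**Table 1.** Limit of $n$ times the local minimax mean squared error.

| Smoothness | Limit | Value in Example 1 |
|---|---|---|
| (a) $\beta>d/4$, $\beta+\gamma>d/2$ | TMDP bound $\Upsilon_{\rm M}$ | $5H/16$ |
| (b) $\beta>d/4$, $\beta+\gamma<d/2$ | NMDP bound $\Upsilon_{\rm N}$ | $\frac54\{(5/4)^H-1\}$ |
| (c) $\beta<d/4$ | $\infty$ | $\infty$ |

Section 2 gives definitions and related work. Section 3 computes the efficiency bounds. Section 4 constructs estimators, and Section 5 shows that they are optimal. Section 6 concludes. All proofs are in the appendix.

## 2 Setup and Background

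### 2.1 Problem Setup and Definitions

A TMDP with horizon $H$ has states $s_t$, actions $a_t\in\mathcal A$ and rewards $r_t\in[0,1]$. Under a policy $\pi$, a trajectory has law
$$p_1(s_1)\prod_{t=1}^H\pi_t(a_t\mid s_t)\,p_t(r_t\mid s_t,a_t)\prod_{t=1}^{H-1}p_{t+1}(s_{t+1}\mid s_t,a_t).$$
We observe $n$ independent trajectories from the law $P$ induced by an unknown policy $\pi^b$. The target is $J=\mathbb E_{\pi^e}[\sum_tr_t]$. Unmarked expectations are under $P$, $Qf$ means $\int f\,dQ$, and $\mathbb P_n$ is the empirical measure. Throughout, $H$ is fixed and $n\to\infty$.

Let $q_t$ and $v_t$ be the $q$- and $v$-functions of $\pi^e$, with $v_{H+1}=0$. Put $\bar r_t=\mathbb E[r_t\mid s_t,a_t]$ and $\bar v_t=\mathbb E[v_{t+1}\mid s_t,a_t]$, so that $q_t=\bar r_t+\bar v_t$. With $p_t^\pi$ the density of $s_t$ under $\pi$, define
$$\eta_t=\pi^e_t/\pi_t^b,\qquad \lambda_t=\eta_1\cdots\eta_t,\qquad w_t=p_t^{\pi^e}/p_t^{\pi^b},\qquad \mu_t=w_t\eta_t,$$
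and $\lambda_0=\mu_0=1$. We assume that $\eta_t$ is bounded. Note that $w_t=\mathbb E[\lambda_{t-1}\mid s_t]=\mathbb E[\mu_{t-1}\mid s_t]$.

For $f$ on $[0,1]^d$, the Hölder norm $\|f\|_{C^\beta}$ is the maximum of the sup norms of the derivatives of order at most $i=\lceil\beta\rceil-1$ and the $(\beta-i)$-Hölder constants of those of order $i$. For functions of $(s,a)$ we also maximize over $a$.

### 2.2 Natural Stochastic Policies

**Definition 1 (Tilting policy).** Let $u_t:\mathcal A\to[1/L,L]$ be known and set $c_t(s)=1/\mathbb E[u_t(a_t)\mid s_t=s]$. The tilting policy is $\pi^e_t(a\mid s)=c_t(s)u_t(a)\pi^b_t(a\mid s)$.

**Definition 2 (Modified treatment policy).** Let $\tau_t(\cdot\mid s,a)$ be a known probability kernel on $\mathcal A$. The policy draws $a\sim\pi^b_t(\cdot\mid s)$ and then plays $a'\sim\tau_t(\cdot\mid s,a)$. We write $f^\tau(s,a)=\int f(s,a')\,\tau_t(da'\mid s,a)$.

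These policies go back to Kennedy (2019), Díaz Muñoz and van der Laan (2012), and Haneuse and Rotnitzky (2013). KU take $\tau_t$ to be deterministic. Allowing a kernel also covers pre-specified policies, for which $\tau_t$ ignores $a$.

### 2.3 Off-Policy Evaluation

The closest results are Theorems 2–6 of KU (we use the arXiv numbering) and, for pre-specified policies, Kallus and Uehara (2020a). Wang, Qi and Wong (2024) obtain the $\sqrt n$ rate for sieve fitted $q$-evaluation under Bellman completeness and smoothness above $d/2$. Jia et al. (2024) prove exponential sample complexity for OPE with general realizable function classes, using hidden state aggregation. Our lower bound is related in spirit, but it holds in a fixed Hölder class and identifies the exact constant.

For one-stage doubly robust functionals, Robins et al. (2009) show that the $\sqrt n$ rate requires the two smoothness indices to sum to at least $d/2$. Higher-order influence functions give efficiency above that threshold (Robins et al., 2008; Liu et al., 2017; see Zhang, Liu and Zhang, 2026, for other treatment models). Row (c) of Table 1 adapts this known lower-bound argument. Row (b) has no counterpart at $H=1$, where the two bounds coincide. Ritov and Bickel (1990) showed in other models that information bounds need not be attainable.

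We borrow three further ideas. Our weights solve sequential balancing equations, as in the dual form of linear fitted $q$-evaluation (Duan, Jia and Wang, 2020) and recursive Riesz representers (Chernozhukov et al., 2022). We remove their bias by a generalized jackknife (Schucany, Gray and Owen, 1971), which Koltchinskii (2022) showed to be efficient for smooth functionals of high-dimensional covariances. Our lower bound hides information in the fine scale of a continuous conditioning variable, as Shah and Peters (2020) do for conditional independence testing.

## 3 Efficiency Bounds

Define
$$\chi_t=\begin{cases}\eta_t(q_t-v_t)&\text{for tilting policies,}\\ q_t^\tau-v_t&\text{for modified treatment policies,}\end{cases}\qquad \xi_t=\chi_t+\eta_t(r_t+v_{t+1}-q_t),$$
and
$$\phi_{\rm M}=v_1-J+\sum_{t=1}^Hw_t\xi_t,\qquad \phi_{\rm N}=v_1-J+\sum_{t=1}^H\lambda_{t-1}\xi_t .$$
Each $\xi_t$ has mean zero given the history up to $s_t$. The two variances are therefore
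$$\Upsilon_{\rm M}=\operatorname{var}[v_1]+\sum_t\mathbb E[w_t^2\xi_t^2],\qquad \Upsilon_{\rm N}=\operatorname{var}[v_1]+\sum_t\mathbb E[\lambda_{t-1}^2\xi_t^2].$$

**Theorem 1.** For both types of policy, the efficient influence function of $J$ in the model of all TMDPs is $\phi_{\rm M}$, and the efficiency bound is $\Upsilon_{\rm M}$.

**Remark 1 (Comparison to KU).** For tilting policies this is their Theorem 2. For modified treatment policies, their Theorem 3 has $\mu_{t-1}\chi_t$ where we have $w_t\chi_t$. Their function is a gradient, but it generally lies outside the Markov tangent space. Its variance exceeds $\Upsilon_{\rm M}$ by
$$\sum_{t=2}^H\mathbb E\big[\operatorname{var}[\mu_{t-1}\mid s_t]\operatorname{var}[q^\tau_t\mid s_t]\big].$$
Theorem 3 below attains the smaller variance.

**Remark 2 (Non-Markov decision processes).** Taking the whole history as the state turns $w_t$ into $\lambda_{t-1}$. Thus $\Upsilon_{\rm N}$ is the NMDP bound of Kennedy (2019), Díaz et al. (2023) and KU (Section 5), evaluated at a Markov law.

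## 4 Efficient and Doubly Robust Estimation

### 4.1 Tilting Policies

A tilting policy is nonlinear in $\pi^b$, but its $v$-function solves a linear equation with known weights:
$$\mathbb E[u_t(a_t)(r_t+v_{t+1}-v_t)\mid s_t]=0.\tag{1}$$
So $v_t$ can be fitted by weighted regression, without estimating $\pi^b$. The matching second nuisance is $\omega_t=w_tc_t$. Let $\hat J_{\rm DR}$ be the cross-fitted average, over a fixed number of folds, of
$$\hat v_1(s_1)+\sum_{t=1}^H\hat\omega_t(s_t)u_t(a_t)\{r_t+\hat v_{t+1}(s_{t+1})-\hat v_t(s_t)\},\qquad \hat v_{H+1}=0.$$

**Theorem 2 (Double robustness).** Suppose the nuisance estimates are uniformly bounded. Let $e_\omega$ and $e_v$ be the largest $L_2(P)$ errors of $\hat\omega_t$ and $\hat v_t$ over times and folds. Then
$$\hat J_{\rm DR}-J=\mathbb P_n\phi_{\rm M}+O_p\big(e_\omega e_v+(e_\omega+e_v)/\sqrt n\big).$$
In particular, $\hat J_{\rm DR}$ is consistent if either error is $o_p(1)$. It is efficient if both are $o_p(1)$ and $e_\omega e_v=o_p(n^{-1/2})$.

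**Remark 3 (Comparison to earlier work).** KU require a consistent estimate of $\pi^b$ for consistency. For efficiency they require the rate $o_p(n^{-1/4})$ and a $\hat v_t$ built from that estimate. Theorem 2 drops these requirements. For $H=1$, (1) is the ratio-of-regressions formula of Schindl, Shen and Kennedy (2024), also used by Huang et al. (2026). The product remainder is then an instance of the mixed bias property (Rotnitzky, Smucler and Robins, 2021). For known $\pi^b$, see Tang et al. (2020) and Appendix B of KU.

### 4.2 Estimation Under Minimal Smoothness

We give two estimators for each type of policy. Version M uses the Markov property, and version N multiplies weights along the trajectory.

Each is described by a flag $\iota\in\{0,1\}$ and $D\in\{H,2H\}$ *links*, listed in Table 2. Link $j$ has an argument $x_j$, a known factor $U_j$ and a reward $R_j$. For a function $f$ of $x_j$, put $f^+=f(s_t)$ if $x_j=s_t$, and $f^+=f^\tau(s_t,a_t)$ if $x_j=(s_t,a_t)$. Functions $b_1,\dots,b_D$ define the weights
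$$W_0=1,\qquad W_j=(W_{j-1})^\iota\,U_j\,b_j(x_j),\tag{2}$$
where a zeroth power equals 1. The starred columns of Table 2 are the population targets.

**Table 2.** Links for $t=1,\dots,H$.

| Policy and version | $\iota$ | $j$ | $x_j$ | $U_j$ | $R_j$ | $b_j^*$ | $W_j^*$ | $f_j^*$ |
|---|---|---|---|---|---|---|---|---|
| Tilting, M | 0 | $t$ | $s_t$ | $u_t$ | $r_t$ | $\omega_t$ | $\mu_t$ | $v_t$ |
| Tilting, N | 1 | $t$ | $s_t$ | $u_t$ | $r_t$ | $c_t$ | $\lambda_t$ | $v_t$ |
| Modified, M | 0 | $2t-1$ | $s_t$ | 1 | 0 | $w_t$ | $w_t$ | $v_t$ |
| | | $2t$ | $(s_t,a_t)$ | 1 | $r_t$ | $\mu_t$ | $\mu_t$ | $q_t$ |
| Modified, N | 1 | $t$ | $(s_t,a_t)$ | 1 | $r_t$ | $\eta_t$ | $\lambda_t$ | $q_t$ |

**Assumption 1.** Each $s_t$ has a density on $[0,1]^d$ with values in $[1/L,L]$. For modified treatment policies, in addition, $\mathcal A$ is finite, $\pi^b_t\ge1/L$ and $w_t\ge 1/L$.

For tilting policies this allows any action space and needs no positivity of $\pi^b$.

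Divide $[0,1]^d$ into $k=h^{-d}$ cubes of side $h$. Let $\mathcal V_j$ consist of the functions of $x_j$ that are polynomials of at most a given degree on each cube, separately for each action when $x_j=(s_t,a_t)$. For a probability measure $Q$, define $b_j^Q\in\mathcal V_j$ and the weights $W_j^Q$ successively by the linear equations
$$Q[W_j^Qf(x_j)]=Q[W^Q_{j-1}f^+]\quad\text{for all }f\in\mathcal V_j.\tag{3}$$
Set $\Psi(Q)=\sum_jQ[W_j^QR_j]$. Let $\hat\Psi(Q)$ be $\Psi(Q)$ clipped to $[-1,H+1]$, or $0$ if one of the systems is singular.

**Algorithm 1 (Jackknifed sequential balancing, order $m$).**

1. Discard fewer than $m!$ trajectories so that $m!$ divides the sample size.
2. For $l=1,\dots,m$, split the sample into $l$ equal folds. Let $\bar\Psi_l$ be the average of $\hat\Psi$ over their empirical measures.
3. Return $\hat J=\sum_{l=1}^m(-1)^{l-1}\binom ml\bar\Psi_l$.

**Theorem 3 (Efficiency).** Let $\alpha,\beta>0$ satisfy $\alpha+\beta>d/2$, and fix $\kappa\in\big(\frac d{2(\alpha+\beta)},1\big)$. Put
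$$\nu=\min\{(1-\kappa)/4,\ \kappa\alpha/d,\ \kappa\beta/d\},\qquad \ell=\lceil1/\nu\rceil .$$
Run Algorithm 1 with $1/h=\lceil n^{\kappa/d}\rceil$ and degree $\lceil\max(\alpha,\beta)\rceil-1$. Take $m=\ell D+1$ in version M and $m=(\ell+1)^D$ in version N. Let $\phi$ be $\phi_{\rm M}$ or $\phi_{\rm N}$ accordingly.

Then, uniformly over TMDPs satisfying Assumption 1, $\|b_j^*\|_{C^\alpha}\le L$ and $\|f_j^*\|_{C^\beta}\le L$ for all $j$,
$$\mathbb E(\hat J-J-\mathbb P_n\phi)^2=O\big(n^{-1-2\nu}+n^{-2\kappa(\alpha+\beta)/d}\big)=o(1/n).$$
Hence $\sqrt n(\hat J-J)$ converges in law to $\mathcal N(0,\Upsilon_{\rm M})$ in version M and to $\mathcal N(0,\Upsilon_{\rm N})$ in version N.

The theorem assumes neither Bellman completeness nor smoothness of the state or transition densities. Version N assumes no smoothness of $w_t$.

## 5 When the Non-Markov Bound Is the Right One

Let $\mathcal A$ be finite. For modified treatment policies, let $\tau_t(a'\mid\cdot,a)$ be $C^\infty$. Let $\mathcal P$ be the class of TMDP laws that satisfy Assumption 1 and, for all $t$,
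$$\pi_t^b\ge1/L,\qquad \|\pi_t^b\|_{C^\beta}\le L,\qquad\|q_t\|_{C^\beta}\le L,\qquad\|w_t\|_{C^\gamma}\le L.$$
Call $P_0\in\mathcal P$ *regular* if:

- all the inequalities defining $\mathcal P$ are strict;
- its initial density, transition densities, behavior policy and conditional reward variances are positive and $C^\infty$ in the states;
- its conditional reward means are $C^\infty$.

Define the local minimax risk
$$\mathcal R_n(\delta)=\inf_{\hat J}\ \sup_{P\in\mathcal P,\ \|P-P_0\|_{\rm TV}\le\delta}\ n\,\mathbb E_P(\hat J-J(P))^2,$$
where the infimum is over all estimators.

**Theorem 4 (Exact minimax risk).** Let $\beta,\gamma>0$ and let $P_0$ be regular. For either type of policy, $\lim_{\delta\downarrow0}\liminf_n\mathcal R_n(\delta)$ and $\lim_{\delta\downarrow0}\limsup_n\mathcal R_n(\delta)$ both equal

- **(a)** $\Upsilon_{\rm M}(P_0)$, if $\beta>d/4$ and $\beta+\gamma>d/2$;
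- **(b)** $\Upsilon_{\rm N}(P_0)$, if $\beta>d/4$ and $\beta+\gamma<d/2$;
- **(c)** $\infty$, if $\beta<d/4$ and $\pi^e\ne\pi^b$ at $P_0$.

Version M of Algorithm 1 attains (a), and version N attains (b). In (c), for each $\delta>0$, the minimax root mean squared error is at least of order $n^{-4\beta/(4\beta+d)}$.

The proof of (b) attaches an unknown sign to each of many more than $n$ small cubes of the state space. The transitions pass these signs forward, with a strength that depends on the action. Each resulting process is Markov. But few cubes are visited twice, so the signs cannot be learned, and the data are only as informative as data from a non-Markov process.

**Example 1 (The curse of horizon).** Let the states be independent and uniform, the actions fair coin flips, and the rewards independent Bernoulli$(1/2)$. Tilt by $u_t(0)=1$ and $u_t(1)=3$. This law is regular for $L>\max(3,H)$. Here $w_t=1$, $\xi_t=\eta_t(r_t-1/2)$ and $\mathbb E\eta_t^2=5/4$, so
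$$\Upsilon_{\rm M}=5H/16,\qquad\Upsilon_{\rm N}=\tfrac54\{(5/4)^H-1\}.$$

## 6 Conclusions

Above the line $\beta+\gamma=d/2$ the Markov property can be exploited in full, provided $\beta>d/4$. Below that line it cannot be exploited at all to first order.

Several questions remain. We have not treated the two boundary lines, the exact rate in case (c), or infinite horizons. The lower bound in (b) uses rapidly varying transitions, so it need not hold if transition densities are also required to be smooth. Finally, the jackknife order in Theorem 3 is large, and we make no claim about performance in small samples.

## A Proofs

The letter $K$ denotes a constant that does not depend on $n$ and may change between occurrences. We take $n$ sufficiently large.

### A.1 Warm-up

We record four identities, valid in every case of Table 2. For functions $f_1,\dots,f_D$, set $f_{D+1}=0$ and $\delta_j^f=R_j+f_{j+1}^+-f_j$. Write $\delta_j=\delta_j^{f^*}$, and let $\mathcal F_j$ be the history up to and including $x_j$.

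First, for bounded $f$,
$$\mathbb E[W_j^*f(x_j)]=\mathbb E[W_{j-1}^*f^+],\tag{4}$$
because both sides equal $\mathbb E_{\pi^e}f(x_j)$. Second, by (1) for tilting policies and the Bellman equations for modified treatment policies,
$$\mathbb E[U_j\delta_j\mid\mathcal F_j]=0.\tag{5}$$
Any weight of the form (2) is $U_j$ times an $\mathcal F_j$-measurable variable. So $\mathbb E[W_j\delta_j]=0$ whenever the $b_i$ are fixed and bounded.

Third, for any weights with $W_0=1$ and any $f$, telescoping gives
$$\sum_jW_jR_j=f_1^++\sum_jW_j\delta_j^f+\sum_j(W_jf_j-W_{j-1}f_j^+).\tag{6}$$
Fourth, substituting the entries of Table 2 gives
$$(f_1^*)^++\sum_jW_j^*\delta_j=J+\phi,\qquad \mathbb E[(f_1^*)^+]=J,\tag{7}$$
with $\phi=\phi_{\rm M}$ in version M and $\phi=\phi_{\rm N}$ in version N.

### A.2 Proofs for Section 3

**Proof of Theorem 1.** Take a submodel with bounded scores. Let $g_0$ be the score of $s_1$, and let $g_t=g_t^a+g_t^r+g_t^s$ be the sum of the action, reward and transition scores at time $t$. Dots denote derivatives along the submodel.

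For tilting policies, $\dot\pi^e_t=\pi^e_t(g_t^a-\mathbb E_{\pi^e}[g_t^a\mid s_t])$. For modified treatment policies, $\int q_t\,d\dot\pi_t^e=\mathbb E[q_t^\tau g_t^a\mid s_t]$. In both cases
$$\int q_t\,d\dot\pi^e_t=\mathbb E[\chi_tg_t^a\mid s_t].\tag{8}$$
Also $\dot q_t=\mathbb E[(r_t+v_{t+1}-q_t)(g_t^r+g_t^s)+\dot v_{t+1}\mid s_t,a_t]$. Hence $\dot v_t=\mathbb E[\xi_tg_t+\eta_t\dot v_{t+1}\mid s_t]$. Iterating and using $\mathbb E[\lambda_{t-1}\mid s_t]=w_t$ gives
$$\dot J=\mathbb E[v_1g_0]+\sum_t\mathbb E[w_t\xi_tg_t]=\mathbb E\Big[\phi_{\rm M}\sum_{t=0}^Hg_t\Big].$$
So $\phi_{\rm M}$ is a gradient. It lies in the tangent space, since
$$w_t\xi_t=w_t\chi_t+\mu_t(r_t-\bar r_t)+\mu_t(v_{t+1}-\bar v_t)$$
is the sum of an action score, a reward score and a transition score. ∎

### A.3 Proofs for Section 4

**Proof of Theorem 2.** Condition on the training data of one fold, and put $\hat W_t=\hat\omega_tu_t$. By (4) and (6), $\mathbb E[\hat v_1+\sum_t\mu_t\delta_t^{\hat v}]=J$. By (5), $\mathbb E[(\hat W_t-\mu_t)\delta_t]=0$. The conditional bias is therefore
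$$\sum_t\mathbb E[(\hat W_t-\mu_t)(\delta_t^{\hat v}-\delta_t)],$$
which is at most $Ke_\omega e_v$ in absolute value. By (7), the function being averaged is within $K(e_\omega+e_v)$ of $J+\phi_{\rm M}$ in $L_2(P)$. Apply Chebyshev's inequality conditionally, and sum over folds. ∎

We now prepare the proof of Theorem 3. All constants in the rest of this subsection are uniform over the laws allowed there. Put $\varepsilon=n^{-\nu}$, so that $h^\alpha,h^\beta\le\varepsilon$.

**Basis.** Fix an orthonormal polynomial basis on the unit cube and transport it to each small cube, without renormalizing. When $x_j=(s_t,a_t)$, multiply by action indicators. Let $\mathbf z_j$ be the resulting vector of basis functions of $\mathcal V_j$, and write $b_j=\mathbf b_j^\top\mathbf z_j$.

There are at most $K$ basis functions per cube. For each one, $z$ and $z^+$ are bounded by $K$ and vanish unless $s_t$ lies in its cube. Taylor's theorem gives $b_j^\circ,f_j^\circ\in\mathcal V_j$ with $\|b_j^\circ-b_j^*\|_\infty\le Kh^\alpha$ and $\|f_j^\circ-f_j^*\|_\infty\le Kh^\beta$.

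Equation (3) reads $G_j(Q,W_{j-1})\mathbf b_j=y_j(Q,W_{j-1})$, where
$$G_j(Q,W)=kQ[W^\iota U_j\mathbf z_j\mathbf z_j^\top],\qquad y_j(Q,W)=kQ[W\mathbf z_j^+].$$
These matrices are block diagonal with blocks of bounded size. Their $\ell_1$, $\ell_2$ and $\ell_\infty$ operator norms are therefore equivalent up to constants.

The matrix $G_j^*=G_j(P,W_{j-1}^*)$ has eigenvalues in $[1/K,K]$ by Assumption 1. In version N this uses $\lambda_{t-1}\ge L^{-2H}$ for tilting policies, and $\mathbb E[\lambda_{t-1}\mid s_t,a_t]=w_t\ge1/L$ for modified treatment policies.

**Good measures.** Let $W^*_{i,j}$ be the product $W_i^*$ with its factor $b_j^*(x_j)$ deleted, or $0$ if that factor does not occur. Let $\mathcal G$ consist of the functions
$$\mathbf 1\{s_t\in C\},\qquad (W^*_{j-1})^\iota U_jzz',\qquad W_j^*z-W^*_{j-1}z^+,\qquad zW^*_{i,j}\delta_i .$$
Here $C$ is a cube, and $z,z'$ are entries of $\mathbf z_j$ belonging to the same cube. The last two kinds have mean zero, by (4) and (5).

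Put $\Delta(Q)=k\max_{g\in\mathcal G}|(Q-P)g|$, and call $Q$ *good* if $\Delta(Q)\le\varepsilon$. In particular, $P$ is good. The family has at most $Kk$ members, each bounded by $K$ and with variance at most $K/k$. For $n/K\le n'\le n$, Bernstein's inequality gives
$$\Pr(\mathbb P_{n'}\text{ is not good})\le Kk\,e^{-n\varepsilon^2/(Kk)}\le Kn\exp(-n^{(1-\kappa)/2}/K).\tag{9}$$

**Lemma 1.**

1. If $Q$ is good, then (3) is uniquely solvable, $\hat\Psi(Q)=\Psi(Q)$, and
$$\|b_j^Q-b_j^*\|_\infty+\|W_j^Q-W_j^*\|_\infty\le K(\Delta(Q)+h^\alpha).$$
2. $|\Psi(P)-J|\le Kh^{\alpha+\beta}$.
3. If $Q,Q'$ are good empirical measures of $n'$ points that differ in one point, then
$$|\Psi(Q)-\Psi(Q')-(Q-Q')\phi|\le K\varepsilon/n'.$$
4. There is a function $F$ of $m$ trajectories, depending on $P$ and $n$, with $|F|\le n^K$, such that $\tilde\Psi(Q)=\int F\,dQ^{\otimes m}$ satisfies $|\tilde\Psi(Q)-\Psi(Q)|\le K/n$ for every good $Q$.

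**Proof.** A good $Q$ gives mass at most $K/k$ to each event $\{s_t\in C\}$. So $W\mapsto G_j(Q,W)$ and $W\mapsto y_j(Q,W)$ are $K$-Lipschitz from the sup norm to the operator norm and to $\ell_\infty$, respectively.

*Part 1.* Put $e=\Delta(Q)+h^\alpha$, and assume the bound for $W_{j-1}=W^Q_{j-1}$. Then $G=G_j(Q,W_{j-1})$ is within $Ke$ of $G_j^*$, so $\|G^{-1}\|\le K$. In $\ell_\infty$,
$$G(\mathbf b_j^Q-\mathbf b_j^\circ)=kQ[W_{j-1}\mathbf z_j^+-W_{j-1}^\iota U_jb_j^\circ\mathbf z_j]=kQ[W^*_{j-1}\mathbf z_j^+-W_j^*\mathbf z_j]+O(e)=O(e).$$
This proves the bound for $j$.

Taking $f=1$ in (3) gives $QW_j^Q=1$. Also $W_j^Q\ge-K\varepsilon$, because $W_j^*\ge0$. Hence $Q[W_j^QR_j]\in[-K\varepsilon,1+K\varepsilon]$. Only $H$ of the $R_j$ are nonzero, so clipping has no effect.

*Part 2.* Take expectations in (6) with $W=W^P$ and $f=f^*$. By (5) and (7),
$$\Psi(P)-J=\sum_j\mathbb E[W_j^Pf_j^*-W_{j-1}^P(f_j^*)^+].$$
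By (3), we may replace $f_j^*$ by $f_j^*-f_j^\circ$. By (4), we may then replace $W^P$ by $W^P-W^*$. Part 1 with $\Delta(P)=0$ finishes the proof.

*Part 3.* Write $W,b$ and $W',b'$ for the two solutions. Subtracting their equations gives
$$\begin{aligned}k^{-1}G_j(Q,W_{j-1})(\mathbf b_j-\mathbf b_j')={}&Q\big[(W_{j-1}-W'_{j-1})\mathbf z_j^+-\{W_{j-1}^\iota-(W'_{j-1})^\iota\}U_jb_j'\mathbf z_j\big]\\&+(Q-Q')[W'_{j-1}\mathbf z_j^+-W_j'\mathbf z_j].\end{aligned}$$
At every trajectory, $\mathbf z_j$ and $\mathbf z_j^+$ have $\ell_1$ norm at most $K$. Therefore
$$k^{-1}\|\mathbf b_j-\mathbf b_j'\|_1\le KQ|W_{j-1}-W'_{j-1}|+K/n'.$$
Moreover, $Q|b_j-b_j'|\le Kk^{-1}\|\mathbf b_j-\mathbf b_j'\|_1$. Induction using (2) yields
$$k^{-1}\|\mathbf b_j-\mathbf b_j'\|_1+Q|b_j-b_j'|+Q|W_j-W_j'|\le K/n'.\tag{10}$$

Now use (6) with $f=f^\circ$. Its last sum integrates to zero by (3), so
$$\Psi(Q)-\Psi(Q')=(Q-Q')\Big[(f_1^\circ)^++\sum_iW_i'\delta_i^{f^\circ}\Big]+\sum_iQ[(W_i-W_i')\delta_i^{f^\circ}].$$
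By Part 1 and (7), the first term is $(Q-Q')\phi+O(\varepsilon/n')$. For the second, telescoping the product (2) gives
$$W_i-W_i'=\sum_j(b_j-b_j')\{W^*_{i,j}+O(\varepsilon)\}.$$
By (10), the second term is then $\sum_{i,j}Q[(b_j-b_j')W^*_{i,j}\delta_i]+O(\varepsilon/n')$. Each summand has absolute value at most $\|\mathbf b_j-\mathbf b_j'\|_1\Delta(Q)/k\le K\varepsilon/n'$.

*Part 4.* Replace each inverse by a truncated Neumann series. Starting from $\tilde W_0=1$, set
$$\tilde{\mathbf b}_j=\sum_{i=0}^{\ell-1}\big\{I-(G_j^*)^{-1}G_j(Q,\tilde W_{j-1})\big\}^i(G_j^*)^{-1}y_j(Q,\tilde W_{j-1}).$$
Define $\tilde W_j$ by (2), and put $\tilde\Psi(Q)=\sum_jQ[\tilde W_jR_j]$.

Let $Q$ be good, and suppose $\|\tilde W_{j-1}-W^Q_{j-1}\|_\infty\le K\varepsilon^\ell$. The matrix in braces has norm at most $K\varepsilon$, so truncation changes the solution by at most $K\varepsilon^\ell$ in $\ell_\infty$. By the Lipschitz bounds, so does the use of $\tilde W_{j-1}$ in place of $W^Q_{j-1}$. Thus $\|\tilde W_j-W_j^Q\|_\infty\le K\varepsilon^\ell\le K/n$ for all $j$.

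Each $\tilde W_j$ is a polynomial in $Q$, meaning an integral against a tensor power of $Q$. If $\tilde W_{j-1}$ has degree $i$, then $\tilde W_j$ has degree at most $i+\ell(\iota i+1)$. Hence $\tilde\Psi$ has degree at most $m$. Terms of lower degree can be padded, since $Q1=1$. The kernel is built from boundedly many products of arrays whose dimensions and entries are at most $Kk$, so $|F|\le n^K$. ∎

**Proof of Theorem 3.** Discarding boundedly many points changes $\mathbb P_n\phi$ by $O(1/n)$, so assume that $m!$ divides $n$. The weights $o_l=(-1)^{l-1}\binom ml$ satisfy
$$\sum_lo_l=1,\qquad\sum_lo_l\,l^i=0\quad(1\le i<m).\tag{11}$$

*Variance.* Let $Z=\hat\Psi(\mathbb P_{n'})-\mathbb P_{n'}\phi$ with $n'=n/l$. Let $Z'$ be its value after one trajectory is resampled. The Efron–Stein inequality, Lemma 1(3) and (9) give
$$\operatorname{var}[Z]\le\tfrac{n'}2\,\mathbb E(Z-Z')^2\le K\varepsilon^2/n.$$
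By (11), $\hat J-\mathbb P_n\phi$ is a fixed finite linear combination of such variables. Its variance is therefore at most $K\varepsilon^2/n$.

*Bias.* By Lemma 1(4) and (9), $\mathbb E\hat\Psi(\mathbb P_{n'})=\mathbb E\tilde\Psi(\mathbb P_{n'})+O(1/n)$. Group the index tuples in $\int F\,d\mathbb P_{n'}^{\otimes m}$ by their pattern of ties. This gives
$$\mathbb E\tilde\Psi(\mathbb P_{n'})=\sum_\Pi\frac{n'(n'-1)\cdots(n'-|\Pi|+1)}{(n')^m}\,F_\Pi ,$$
where $\Pi$ ranges over partitions of $\{1,\dots,m\}$ and $F_\Pi$ does not depend on $n'$. This is a polynomial in $1/n'=l/n$ of degree less than $m$, with constant term $\tilde\Psi(P)$. By (11) and Lemma 1,
$$\mathbb E\hat J=\tilde\Psi(P)+O(1/n)=J+O(h^{\alpha+\beta}+1/n).$$
Adding the variance and the squared bias proves the bound. The central limit theorem gives the limit laws. ∎

### A.4 Proofs for Section 5

Unmarked functions in this subsection belong to $P_0$, and $J_0=J(P_0)$.

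#### Upper bounds in Theorem 4

Hölder norms remain bounded under products and under reciprocals of functions bounded away from zero. So on $\mathcal P$, the functions $v_t,q_t,c_t,\eta_t$ are bounded in $C^\beta$, and $w_t,\omega_t,\mu_t$ are bounded in $C^{\min(\beta,\gamma)}$.

Apply Theorem 3 with a larger $L$. In (a), use version M with $\alpha=\min(\beta,\gamma)$. In (b), use version N with $\alpha=\beta$. This gives $n\mathbb E_P(\hat J-J)^2=\Upsilon(P)+o(1)$ uniformly on $\mathcal P$, for the corresponding $\Upsilon$.

It remains to check that $\Upsilon_{\rm M}$ and $\Upsilon_{\rm N}$ are continuous on $\mathcal P$ in total variation. Let $P_i\to P_0$, and let uniformly bounded $g_i$ tend to $g$ in $L_1(P_0)$. Uniformly over $|\psi|\le1$,
$$\mathbb E_{P_0}\big[\psi(X)\mathbb E_{P_i}[g_i\mid X]\big]=\mathbb E_{P_i}[\psi(X)g_i]+o(1)=\mathbb E_{P_0}[\psi(X)g]+o(1).$$
So the conditional expectations converge in $L_1(P_0)$. Apply this first to $\pi_t^b$, which gives convergence of $\eta_t$ and $\lambda_t$. Then apply it to $w_t$, and backward in time to $q_t$ and $v_t$. All these functions are uniformly bounded, so both variances converge.

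#### Tools for the lower bounds

Fix $\delta>0$ and $\varsigma\in(0,1)$. Choose $g_0\in C_c^\infty((0,1)^d)$ with $\int g_0^2=1$ and $g_0^2\le1+\varsigma$. Let $N(i)$ be the sum of the binary digits of $i$, and set
$$g(x)=\sum_{i=0}^{2^d-1}(-1)^{N(i)}g_0(2^dx_1-i,x_2,\dots,x_d).$$
Then $\int g^2=1$ and $g^2\le1+\varsigma$. The signed sum is a $d$-fold finite difference, so $g$ is orthogonal to polynomials of degree less than $d$.

Divide $[0,1]^d$ into $k=h^{-d}$ cubes, with $h$ chosen below. Let $g_C$ be $g$ transported to the cube $C$, and let $\bar s$ be the center of the cube containing $s$. For independent uniform signs $\sigma_{t,C}$, put
$$\zeta_t(s)=\sum_C\sigma_{t,C}\,g_C(s).$$
The function $\zeta_t^2$ does not depend on the signs, and $\int_C\zeta_t^2=h^d$. Taylor's theorem on each cube gives, for all signs,
$$\Big|\int\zeta_t(s)\psi(\bar s)f(s)\,ds\Big|\le Kh^d\|\psi\|_\infty\|f\|_{C^d}.\tag{12}$$
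The integral vanishes when $f$ is constant.

Write $|f|_h=\max_{|i|\le d}h^{|i|}\|\partial^if\|_\infty$. Then $|\zeta_t|_h\le K$ and $|ff'|_h\le K|f|_h|f'|_h$. Also $|1/f|_h\le K$ when $|f|_h$ and $1/f$ are bounded. Finally,
$$\|f\|_{C^b}\le Kh^{-b}|f|_h\qquad(0<b\le d).\tag{13}$$

We use the following form of the van Trees inequality (Gill and Levit, 1995). Suppose a family of densities is positive and smooth in $\theta\in[-\Theta,\Theta]$, with Fisher information at most $I$. Under the prior $\Theta^{-1}\cos^2(\pi\theta/(2\Theta))$, every estimator of $\theta$ has Bayes mean squared error at least $(I+\pi^2/\Theta^2)^{-1}$.

Now suppose that the laws $P_{\sigma,\theta}$ lie in $\mathcal P$ within distance $\delta$ of $P_0$, and that uniformly in $\sigma$ and $|\theta|\le\Theta$,
$$J(P_{\sigma,\theta})=J_0+\theta\Upsilon/\sqrt n+o(n^{-1/2})\tag{14}$$
for some $\Upsilon>0$. Suppose also that the mixture $\mathbb E_\sigma P_{\sigma,\theta}^{\otimes n}$ has Fisher information at most $I+o(1)$. Applying the inequality to $\sqrt n(\hat J-J_0)/\Upsilon$ gives
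$$\liminf_n\mathcal R_n(\delta)\ge\frac{\Upsilon^2}{I+\pi^2/\Theta^2}.\tag{15}$$
Both efficiency bounds are positive at $P_0$, because the reward variances are.

For numbers $A,\rho$ and functions $\epsilon_t(s)$, define a perturbed TMDP by
$$\begin{aligned}
\tilde p_1(s)&=p_1(s)\{1+\theta n^{-1/2}(v_1(s)-J_0)\}+A\,\zeta_1(s)\,p_1(\bar s),\\
\tilde\pi_t^b(a\mid s)&=\pi_t^b(a\mid s)\{1+\epsilon_t\chi_t\},\\
\tilde p_t(r\mid s,a)&=p_t(r\mid s,a)\{1+\epsilon_t\eta_t(r-\bar r_t)\},\\
\tilde p_{t+1}(s'\mid s,a)&=p_{t+1}(s'\mid s,a)\{1+\epsilon_t\eta_t(v_{t+1}(s')-\bar v_t)\}\\
&\quad+\rho\,\eta_t\,\zeta_t(s)\,\zeta_{t+1}(s')\,p_{t+1}(\bar s'\mid s,a).
\end{aligned}\tag{16}$$
Here $\epsilon_t,\chi_t,\eta_t,\bar r_t,\bar v_t$ are evaluated at $s$ or $(s,a)$. Each density integrates to one exactly, and is positive when the perturbations are small.

#### Lower bound in (a)

Take $A=\rho=0$ and $\epsilon_t=\theta n^{-1/2}w_t$. This is a smooth submodel in the parameter $\theta/\sqrt n$, with score $\phi_{\rm M}$. Its nuisance functions converge to those of $P_0$ in every Hölder norm, so it eventually lies in the required neighborhood.

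By Theorem 1, (14) holds with $\Upsilon=\Upsilon_{\rm M}$. The Fisher information of the sample tends to $\Upsilon_{\rm M}$. Apply (15) and let $\Theta\to\infty$.

#### Lower bound in (b)

Here $\gamma<d/4<\beta$. Choose $\gamma<\gamma'<\beta<\beta'$ with $\beta'+\gamma'<d/2$. Set
$$1/h=\lceil n^{1/(2\beta'+2\gamma')}\rceil,\qquad B=h^{\beta'},\qquad A=n^{-1/2}/B\asymp h^{\gamma'}.$$
Then
$$n/k\to0,\qquad B=o(A),\qquad h^d\le B^2=o(n^{-1/2}).$$
Let $P_{\sigma,\theta}$ be (16) with $\epsilon_t=\theta B\rho^{1-t}\zeta_t$. Fix $\rho>0$ so small that, for large $n$, each of the $3H$ factors of $dP_{\sigma,\theta}/dP_0$ lies in $[1/2,2]$ and $\|P_{\sigma,\theta}-P_0\|_{\rm TV}\le\delta$. Constants may now depend on $\rho,\Theta,g$ and $P_0$, but not on $\sigma$ or $\theta$.

*Step 1: the value.* Put $V_{H+1}=0$ and define, backward in time,
$$\bar V_t(s,a)=\int\zeta_{t+1}^2(s')\,p_{t+1}(\bar s'\mid s,a)\,V_{t+1}(s')\,ds',\qquad V_t(s)=\mathbb E[\xi_t^2+\eta_t^2\bar V_t\mid s_t=s],$$
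with $\bar V_H=0$. These functions do not depend on the signs, and their derivatives are bounded uniformly in $n$. Since $\int_C\zeta_{t+1}^2=h^d$, we have $\bar V_t=\mathbb E[V_{t+1}\mid s_t,a_t]+O(h)$. Therefore
$$\mathbb EV_1=\sum_t\mathbb E[\lambda_{t-1}^2\xi_t^2]+O(h).$$

We show by backward induction that
$$|\tilde q_t-q_t|_h\le KB,\qquad\|\tilde v_t-v_t-\epsilon_tV_t\|_\infty\le KB^2.\tag{17}$$
By (16) and the conditional independence of $r_t$ and $s_{t+1}$,
$$\begin{aligned}\tilde q_t-q_t={}&\epsilon_t\eta_t\operatorname{var}[r_t+v_{t+1}\mid s,a]\\&+\rho\eta_t\zeta_t(s)\int\zeta_{t+1}(s')\,p_{t+1}(\bar s'\mid s,a)\,v_{t+1}(s')\,ds'\\&+\int\tilde p_{t+1}(s'\mid s,a)\,(\tilde v_{t+1}-v_{t+1})(s')\,ds'.\end{aligned}$$
The last two terms are absent when $t=H$. In the norm $|\cdot|_h$, the first term is $O(B)$, and the second is $O(h^d)$ by (12). The third is $O(B)$, by the induction hypothesis and $|\tilde p_{t+1}(s'\mid\cdot,a)|_h\le K$. This proves the first claim.

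For the second claim, substitute $\tilde v_{t+1}-v_{t+1}=\epsilon_{t+1}V_{t+1}+O(B^2)$ into the third term. The part of $\tilde p_{t+1}$ proportional to $p_{t+1}(s'\mid s,a)$ contributes $O(B^2)$, by (12). The remaining part contributes $\epsilon_t\eta_t\bar V_t+O(B^2)$, because
$$\rho\,\zeta_t(s)\,\epsilon_{t+1}(s')=\epsilon_t(s)\,\zeta_{t+1}(s').$$
Hence, in the sup norm,
$$\tilde q_t-q_t=\epsilon_t\eta_t\{\operatorname{var}[r_t+v_{t+1}\mid s,a]+\bar V_t\}+O(B^2).$$
By (8), $\sum_a(\tilde\pi_t^e-\pi_t^e)q_t=\epsilon_t\mathbb E[\chi_t^2\mid s]+O(B^2)$. Adding $\sum_a\tilde\pi_t^e(\tilde q_t-q_t)$ proves the second claim.

Integrating (17) against $\tilde p_1$ and using (12) gives
$$J(P_{\sigma,\theta})-J_0=\theta n^{-1/2}\operatorname{var}[v_1]+\theta AB\int\zeta_1^2(s)\,p_1(\bar s)\,V_1(s)\,ds+o(n^{-1/2}).$$
Since $AB=n^{-1/2}$, this is (14) with $\Upsilon=\Upsilon_{\rm N}$.

*Step 2: membership in $\mathcal P$.* We have $|\tilde\pi_t^b-\pi_t^b|_h\le KB$. By (13) and (17), the changes in $\pi_t^b$ and $q_t$ are $O(h^{\beta'-\beta})$ in $C^\beta$.

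Let $\pi$ be either $\pi^b$ or $\pi^e$, and let $\tilde p_t^\pi$ be the state density under its perturbed version. We claim that $|\tilde p_t^\pi-p_t^\pi|_h\le KA$. This is clear for $t=1$. In
$$\tilde p_{t+1}^\pi(s')=\int\sum_a\tilde p_t^\pi(s)\,\tilde\pi_t(a\mid s)\,\tilde p_{t+1}(s'\mid s,a)\,ds,$$
replacing $\tilde p_t^\pi\tilde\pi_t$ by $p_t^\pi\pi_t$ costs $O(A)$ in $|\cdot|_h$, because $|\tilde p_{t+1}(\cdot\mid s,a)|_h\le K$. After this replacement, the $\epsilon_t$ term of (16) contributes $O(B)$. The last term of (16) contributes $\zeta_{t+1}(s')$ times a factor that is constant on each cube and is $O(h^d)$ by (12). This proves the claim.

It follows that $|\tilde w_t-w_t|_h\le KA$, and so $\|\tilde w_t-w_t\|_{C^\gamma}=O(h^{\gamma'-\gamma})$. The constraints are strict at $P_0$, so every $P_{\sigma,\theta}$ belongs to $\mathcal P$ for large $n$.

*Step 3: scores of groups of trajectories.* For $S\subseteq\{1,\dots,n\}$, let $\Lambda_S$ be the average over $\sigma$ of the product of $dP_{\sigma,\theta}/dP_0$ over the trajectories in $S$.

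Write $\sigma_t$ for the sign of the cube that a trajectory visits at time $t$. Each of its $3H$ likelihood factors is $1$ plus at most two terms. Up to bounded coefficients, these terms are of the types
$$\theta n^{-1/2},\qquad A\sigma_1,\qquad\theta B\sigma_t,\qquad\sigma_t\sigma_{t+1}.$$
Expand the product over $S$ into at most $K^{|S|}$ monomials.

Consider a monomial that contains $\theta$. If it consists of one term of the third type and otherwise only terms of the fourth type, it is odd under $\sigma\mapsto-\sigma$ and averages to zero. In every other case it contains $n^{-1/2}$, $AB$ or $B^2$, and each of these is at most $n^{-1/2}$. Since $\Lambda_S\ge2^{-3H|S|}$, we get
$$|\partial_\theta\log\Lambda_S|\le K^{|S|}n^{-1/2}.\tag{18}$$

For a single trajectory we can be exact, because $\sigma_1,\dots,\sigma_H$ are independent. A nonempty product of distinct terms $\sigma_l\sigma_{l+1}$ has mean zero, so $\Lambda_{\{i\}}=1+o(1)$ uniformly. A product of $\sigma_1\sigma_t$ with distinct terms $\sigma_l\sigma_{l+1}$ has nonzero mean only if it uses exactly $l=1,\dots,t-1$.

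The coefficients of $\epsilon_t$ in the factors at time $t$ add up to $\xi_t$. Replacing $\bar s$ by $s$ changes a density by a factor $1+O(h)$. Hence, uniformly,
$$\sqrt n\,\partial_\theta\log\Lambda_{\{i\}}=v_1-J_0+\sum_{t=1}^H\lambda_{t-1}\xi_t\prod_{l\le t}\zeta_l^2(s_l)+o(1).$$
The terms on the right are orthogonal under $P_0$, and $\zeta_l^2\le1+\varsigma$. So, under the mixture,
$$n\,\mathbb E(\partial_\theta\log\Lambda_{\{i\}})^2\le(1+\varsigma)^{2H}\Upsilon_{\rm N}+o(1).\tag{19}$$

*Step 4: information in the full sample.* Put
$$Z_i=\partial_\theta\log\Lambda_{\{1,\dots,i\}}-\partial_\theta\log\Lambda_{\{1,\dots,i-1\}}.$$
This is the score of trajectory $i$ given the earlier ones. The $Z_i$ are martingale differences under the mixture, so its Fisher information is $\sum_i\mathbb EZ_i^2$.

Join two of the first $i$ trajectories if they visit the same cube at the same time. Let $S_i$ be the connected component of $i$. Different components involve disjoint sets of signs, so $\Lambda$ factors over components. Therefore
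$$Z_i=\partial_\theta\log\Lambda_{S_i}-\partial_\theta\log\Lambda_{S_i\setminus\{i\}}.$$

Given $\sigma$, the trajectories are independent, and their state densities are at most $L$ by Step 2. Removing leaves one at a time shows that a specified tree on $l$ trajectories is present with probability at most $(HL/k)^{l-1}$. There are $l^{l-2}$ trees on $l$ labelled vertices, so for $l\ge2$,
$$\Pr(|S_i|=l)\le\binom n{l-1}l^{l-2}(HL/k)^{l-1}\le(Kn/k)^{l-1}.$$
By (18),
$$\sum_i\mathbb E[Z_i^2\mathbf 1\{|S_i|\ge2\}]\le\sum_{l\ge2}4K^{2l}(Kn/k)^{l-1}\longrightarrow0.$$
When $|S_i|=1$, we have $Z_i=\partial_\theta\log\Lambda_{\{i\}}$. By (19), the Fisher information is thus at most $(1+\varsigma)^{2H}\Upsilon_{\rm N}+o(1)$.

Apply (15), and then let $\Theta\to\infty$ and $\varsigma\to0$. This gives $\liminf_n\mathcal R_n(\delta)\ge\Upsilon_{\rm N}(P_0)$.

#### Lower bound in (c)

We follow the mixture method of Robins et al. (2009). Fix $t$ with $\pi_t^e\ne\pi_t^b$. For an action $a_0$, put
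$$e(s,a)=\mathbf 1\{a=a_0\}/\pi_t^b(a_0\mid s)-1.$$
Let $\eta^\epsilon$ be the ratio $\pi^e_t/\pi_t^b$ that results from the behavior policy $\pi_t^b(1+\epsilon e)$, and let $\dot\eta$ be its derivative at $\epsilon=0$.

We can choose $a_0$ so that the smooth function $\dot\eta$ is not identically zero. For tilting policies, $\dot\eta(s,a)=-\eta_t(s,a)\{\eta_t(s,a_0)-1\}$, and we let $a_0$ maximize the nonconstant function $u_t$. For modified treatment policies, there are $s$ and $a_1\ne a_0$ with $\tau_t(a_1\mid s,a_0)>0$. Then $\dot\eta(s,a_1)=\tau_t(a_1\mid s,a_0)/\pi_t^b(a_1\mid s)>0$.

Multiply the conditional law of $(a_t,r_t)$ given $s_t$ by $1+\epsilon e_\pm$, where
$$e_\pm=e\pm\dot\eta\,(r_t-\bar r_t)/\operatorname{var}[r_t\mid s_t,a_t].$$
Leave all other factors unchanged. Then $q_t$ becomes $q_t\pm\epsilon\dot\eta/(1+\epsilon e)$, and $v_t$ becomes
$$\sum_a\pi_t^b(1+\epsilon e)\eta^\epsilon q_t\pm\epsilon\sum_a\pi_t^b\eta^\epsilon\dot\eta .$$
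Let $\psi_\pm(s)$ be the coefficient of $\epsilon^2$ in this expression. We have $\psi_+-\psi_-=2\mathbb E[\dot\eta^2\mid s]$. So we can fix a sign for which $c=\mathbb E[w_t\psi_\pm]\neq0$.

Define $P_\sigma$ by taking $\epsilon=B\zeta_t(s_t)$, where now
$$1/h=\lceil n^{2/(4\beta+d)}\rceil,\qquad B=\rho h^\beta.$$
In the rest of the proof $K$ does not depend on $\rho\in(0,1]$. By (13), $\pi_t^b$ and $q_t$ change by at most $K\rho$ in $C^\beta$. Earlier $q$-functions and later state densities are integrals against smooth transition densities, so they change by $O(B)$ in every Hölder norm. The other $q$-functions and state densities are unchanged. Thus, for small $\rho$ and large $n$, every $P_\sigma$ lies in $\mathcal P$ within distance $\delta$ of $P_0$.

By (12), uniformly in $\sigma$,
$$J(P_\sigma)-J_0=\mathbb E[w_t(\tilde v_t-v_t)]=O(Bh^d)+B^2\{c+O(h)\}+O(B^3)=B^2\{c+o(1)\}.$$

Put $m_C=\mathbb E[g_C^2(s_t)e_\pm^2]\le K/k$, and let $\sigma'$ be an independent copy of $\sigma$. The chi-squared divergence satisfies
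$$1+\chi^2\big(\mathbb E_\sigma P_\sigma^{\otimes n},P_0^{\otimes n}\big)=\mathbb E_{\sigma,\sigma'}\Big(1+B^2\sum_C\sigma_{t,C}\sigma'_{t,C}m_C\Big)^n\le e^{Kn^2B^4/k}\le e^{K\rho^4}.$$
For small $\rho$, the total variation distance between the mixture and $P_0^{\otimes n}$ is therefore at most $1/2$.

Consider the test that rejects $P_0$ when $|\hat J-J_0|>|c|B^2/3$. Its two error probabilities sum to at least $1/2$. So every estimator errs by at least $|c|B^2/3$, with probability at least $1/4$, under $P_0$ or under some $P_\sigma$. Finally, $B^2\asymp n^{-4\beta/(4\beta+d)}$, and $nB^4\to\infty$ because $\beta<d/4$. This completes the proof of Theorem 4. ∎
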